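# Incremental Dualisation of Monotone Discrete Functions: the Best Order and the Last Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone binary function on a product of $n$ finite chains can be dualised by multiplying in its maximal (or minimal) vectors one at a time. The intermediate lists depend on the order, and may be far longer than the total number $N$ of minimal and maximal vectors. We ask how much a good order can save when the chains are long. For a Boolean function some order keeps all lists within $N^{2\sqrt n+2}$. We show that this fails for discrete functions. For every large fixed $n$ there are self dual functions, with $N$ and the chain lengths tending to infinity, for which every order produces a list of length at least $N^{cn}$, where $c>0$ is an absolute constant. Up to the value of $c$, no order of any function does worse. The last step behaves differently. For fixed $n\ge2$ and $N\to\infty$ one can always choose the last vector so that the list preceding it has length at most $N^{\sqrt{n/2}+o(1)}$, and this exponent is sharp up to an additive constant.

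**Keywords:** Monotone discrete functions, dualisation, Berge multiplication, stable functions, identification, lower bounds.

## 1 Introduction

A monotone discrete function is determined by its minimal vectors, and also by its maximal vectors. Passing from one list to the other is called dualisation. The identification algorithms of Bioch [3] do this incrementally: whenever a vector is found, the dual of the partial list is updated. Bioch calls a function *stable* if the duals of its partial lists are never larger than its complete lists, and shows that such functions are identified in quadratic time.

Stability requires *every* order of the vectors to be good. In this paper we ask what can be achieved by the *best* order. In particular, does a discrete function of $n$ attributes always have an order as good as the one available for a Boolean function of $n$ variables? One might expect so, since dualisation is quasi-polynomial in both settings [3, 4]. As far as we know, the question has not been considered.

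For Boolean functions the incremental method is known as Berge multiplication. Takata [11] showed that it can be superpolynomial for every order, and Elbassioni [7] has recently given a further lower bound for all orders. Boros, Elbassioni and Makino [5] proved that a subexponential order always exists. In the form proved in section 2, the upper bound is $N^{2\sqrt n+2}$, where $N$ is the total number of minimal and maximal vectors. So no Boolean example has an exponent of larger order than $\sqrt n$. For long chains, Gao and Zhu [9] showed that generic monomial ideals have an order in which the intermediate lists never exceed the output. The closest lower bound we know of in fixed dimension concerns convex polytopes. Bremner [6] constructed $n$-dimensional polytopes for which omitting any one vertex raises the number of facets to a power of order $\sqrt n$.

Our main result is that for discrete functions the exponent of the best order is linear in $n$. For each $n\ge122$ we construct arbitrarily large binary functions, on chains whose lengths grow with $N$, for which every order produces at least $N^{n/2000}$ vectors. The upper bound for all orders is $3^nN^{n/2}$.

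Our second result shows that such a bound cannot be obtained by looking at the last step only. For binary functions with $n\ge2$ fixed and $N\to\infty$, the worst-case exponent of the best last step lies between $\lfloor\sqrt{n/2}\rfloor-1$ and $\sqrt{n/2}$.

Section 2 introduces partial lists and gives the upper bounds with which our results are compared. Section 3 contains the construction and its consequence for identification. The last step is treated in section 4.

## 2 Partial lists of positive binary functions

Let $X=X_1\times\cdots\times X_n$, where $X_i=\{0,1,\ldots,n_i\}$, be ordered componentwise. Throughout, $f:X\to\{0,1\}$ is non-constant and *positive*, that is, order preserving. As in [3], $\min T(f)$ is the set of minimal vectors with value 1, and $\max T(f)$ is the set of maximal vectors with value 0. We put

$$N=N(f)=|\min T(f)|+|\max T(f)|.$$

The dual of $f$ is $f^d(x)=1-f(\overline x)$, where $\overline x_i=n_i-x_i$. Dualisation interchanges minimal and maximal vectors, so it suffices to consider lists of maximal vectors.

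**Notation** We write $(m]=\{1,\ldots,m\}$, and $e_a$ is the unit vector of attribute $a$. The symbol $\log$ denotes the logarithm to base 2.

For $S\subseteq X$ let $h_S$ be the positive function that is 0 exactly on the vectors below some member of $S$. Let $\beta(S)=|\min T(h_S)|$. This is the length of the list held by the incremental method after it has processed $S$.

**Definition 1** *The peak $\pi(f)$ is the minimum, over all orders $w_1,\ldots,w_m$ of $\max T(f)$, of $\max_j\beta(\{w_1,\ldots,w_j\})$. The cost of the best last step is*

$$\delta(f)=\min\{\beta(\max T(f)\setminus\{v\})\mid v\in\max T(f)\}.$$

Clearly $\delta(f)\le\pi(f)$, and a stable function has $\pi(f)\le N$. We often use the following observation about a positive function $h$:

$$\text{if } h(x)=1 \text{ and } h(x-e_a)=0, \text{ then every } p\in\min T(h) \text{ with } p\le x \text{ has } p_a=x_a. \tag{1}$$

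### 2.1 Symbols

A *pair of length* $L\ge2$ consists of two attributes with values in $\{0,\ldots,L\}$. Its greatest value $(L,L)$ is denoted by $\top$. The values

$$\langle s\rangle=(s,\,L+1-s),\qquad s\in(L],$$

are called *symbols*. They are pairwise incomparable. A value is *wide* if it is below no symbol, which means that its sum is at least $L+2$. There are $L-1$ minimal wide values, namely $(s+1,L+1-s)$ for $s\in(L-1]$. Lowering either attribute of a minimal wide value by one gives a symbol.

The following product construction is an analogue of those in [6].

**Example 1** Take $d$ groups of $d$ pairs of length $L$, so that $n=2d^2$. Let $\max T(f)$ consist of the $(dL)^d$ vectors that have, in each group, a symbol in one pair and $\top$ in the other pairs. Then $f(x)=1$ iff all pairs of some group are wide. Hence $|\min T(f)|=d(L-1)^d$.

Delete any $v\in\max T(f)$. Let $x$ be obtained from $v$ by replacing each $\top$ by a minimal wide value. No remaining vector is above $x$. If one of the wide values is lowered by one, the result is below a remaining vector. By (1), different choices of $x$ lie above different minimal vectors. So for fixed $d$,

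$$\delta(f)\ge(L-1)^{d(d-1)}=\Omega(N^{d-1}).\qquad\square$$

### 2.2 An upper bound for all orders

It is known that $\beta(S)=O(|S|^{\lfloor n/2\rfloor})$ for fixed $n$, see [1]. In section 4 we need a version in which each attribute has its own set of vectors. Its proof combines the exponential embedding of Scarf, used in [1], with Seidel's argument for the upper bound theorem [10].

Let $W_1,\ldots,W_s$ be finite subsets of $\mathbb Z^s$. A vector $x\in\mathbb Z^s$ is a *corner* if it is below no member of $\bigcup_aW_a$, while for each $a$ the vector $x-e_a$ is below some member of $W_a$.

**Lemma 1** *The number of corners is at most $2^s\prod_a|W_a|^{1/2}$.*

**Proof** Let $B=8s$. For each $a$ and each $w\in W_a$ impose on $\varphi\in\mathbb R^s$ the constraint

$$B^{-2w_a}\varphi_a+\sum_{y\ne a}B^{1-2w_y}\varphi_y\ \ge\ r_{a,w}, \tag{2}$$

with $r_{a,w}\in[3/4,1]$. Add the constraints $\varphi\ge0$ and $\sum_y\varphi_y\le r$, where $r$ is so large that the last constraint is slack at all points considered below. For generic $r$ and $r_{a,w}$ we obtain a simple polytope $\Pi$, with exactly $s$ tight constraints at each vertex.

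Given a corner $x$, substitute $\varphi_y=B^{2(x_y-1)}\xi_y$. If $w\ge x-e_a$, then $w_a=x_a-1$. In that case $\xi_a$ has coefficient 1 in (2), and the other coefficients are at most $1/B$. Call such a constraint *close*. Every other constraint (2) has a coefficient of at least $B$. In particular $\xi=(1,\ldots,1)$ is feasible.

Choose a vertex of $\Pi$ that minimises $\sum_y\xi_y$. This sum is at most $s$, and there is a close constraint for each $a$. Hence $1/2\le\xi_a\le s$ for all $a$. Since $B^2>2s$, the vertex determines $x$. Moreover, only close constraints are tight.

Each $W_a$ supplies a tight constraint. Otherwise we could lower $\xi_a$ by a small $\varepsilon$ and raise each other coordinate by $\varepsilon/B$, which would decrease the sum. So each $W_a$ supplies exactly one.

Now fix a linear function that takes distinct values on the vertices of $\Pi$. At our vertex, releasing the constraint from $W_a$ gives an edge. Let $D$ be the set of those $a$ for which this edge goes up. The vertex is the highest point of the face defined by its constraints with $a\in D$. It is also the lowest point of the face defined by its constraints with $a\notin D$. For given $D$ the number of such vertices is therefore at most

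$$\min\Big\{\prod_{a\in D}|W_a|,\ \prod_{a\notin D}|W_a|\Big\}\le\prod_a|W_a|^{1/2}.$$

There are $2^s$ sets $D$. □

**Corollary 1** *If $S\subseteq\max T(f)$, then $\beta(S)\le3^nN^{n/2}$.*

**Proof** A minimal vector of $h_S$ with support $I$ is a corner in $\mathbb Z^I$, where each $W_a$ is the projection of $S$ on $I$. Sum over all $I\subseteq(n]$. □

### 2.3 Boolean functions

For comparison we prove a variant of the subexponential bound of [5]. The splitting rule is the one familiar from the size-width theorem for resolution [2].

**Theorem 1** *If $f$ is a positive Boolean function, then $\pi(f)\le N^{2\sqrt n+2}$.*

**Proof** Identify vectors with subsets of $(n]$. Let $V_P$ be the set of members of $\max T(f)$ that contain $P$. Since $h_{V_P}(x)=f(x\cup P)$, we have $\beta(V_P)\le|\min T(f)|$. Since $h_{S\cup S'}=h_S\wedge h_{S'}$, we also have $\beta(S\cup S')\le\beta(S)\beta(S')$.

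We define a recursive call $(P,Z)$, which lists the set $C$ of members of $V_P$ disjoint from $Z$. We start with $P=Z=\emptyset$. Call $w\in C$ *large* if $|w\setminus P|>\sqrt n\ln N$. If $C$ has no large member, list it in any order. Otherwise some $y\notin P\cup Z$ belongs to more than a fraction $\ln N/\sqrt n$ of the large members. Then call $(P\cup\{y\},Z)$, followed by $(P,Z\cup\{y\})$.

The first call does not increase the number of large members, and the second multiplies it by at most $N^{-1/\sqrt n}$. Hence $|Z|\le\sqrt n+1$ throughout. By induction, the vectors listed before the call $(P,Z)$ form a union of $|Z|$ sets $V_{P'}$, and they include $V_P\setminus C$.

Every initial segment of the order is therefore a union of at most $\sqrt n+1$ sets $V_{P'}$ and one set $V_P\setminus C'$, where $C'$ has no large member. A minimal vector of $h_{V_P\setminus C'}$ is disjoint from $P$. It is either a minimal vector of $h_{V_P}$ or a subset of a member of $C'$. So

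$$\beta(V_P\setminus C')\le|\min T(f)|+|C'|\,2^{\sqrt n\ln N}\le N^{\sqrt n+1}.$$

Multiplying the bounds proves the theorem. □

## 3 Discrete functions without a good order

The function constructed here has a finite set of *states* and a code, whose elements we call *words*. A typical maximal vector plays two roles. It covers one word in its own state, and it is an obstacle for many words in a preceding state. A word that is still uncovered when all its obstacles have been listed gives rise to many minimal vectors. Whatever the order, this happens to the word that is covered last. The remaining features of the construction keep $\min T(f)$ small.

### 3.1 The construction

Let $k\ge4$ and $K\ge2k$ be powers of two, and put $u=k/4$ and $J=K^u/k$. We keep $k$ fixed and let $K$ grow, so constants in $O$ and $\Omega$ may depend on $k$. We use two standard objects:

- A Reed-Solomon code $\mathcal C\subseteq(K]^k$ of dimension $3u$. Any assignment of values to $3u$ coordinates extends to exactly one word of $\mathcal C$.
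- A family of $k$ *patterns*. These are subsets of $(k]$ of size $2u$, any two of which have at most $u$ common elements. Distinct affine hyperplanes in a binary vector space with $k$ elements will do.

**States and moves**

There are $3k$ *blocks*. A *queue* is a sequence $q=(q_1,\ldots,q_{2k})$ of distinct blocks. Let $M$ be the number of queues, and number them by the residues modulo $M$.

A *state* $\sigma$ assigns to each block $a$ an *active side*, 0 or 1, and a *tag* $s_a\in(M]$. The queue of $\sigma$ is the one with number $\sum_as_a \bmod M$. The $k$ blocks outside this queue are *free*.

Let $\sigma$ have queue $q$, and let $a$ be free. The state $\sigma^a$ is obtained by switching the active side of $a$ and choosing a new tag for $a$ such that the queue becomes

$$(q_2,\ldots,q_{2k},a). \tag{3}$$

We call $\sigma\to\sigma^a$ a *move*. To the $k$ moves leaving $\sigma$ we assign distinct patterns $P(\sigma,a)$.

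Exactly $k$ moves enter each state $\tau$. Indeed, $a$ must be the last block in the queue of $\tau$, the block $q_1$ may be any free block of $\tau$, and these data determine $\sigma$. The reverse of a move is never a move, because $a$ is not free in $\sigma^a$.

A *label* of $\tau$ is a triple $(\sigma,y,j)$, where $\sigma\to\sigma^a=\tau$ is a move, $y$ assigns values in $(K]$ to the coordinates outside $P(\sigma,a)$, and $j\in(J]$. The number of labels is $kK^{2u}J=K^{3u}=|\mathcal C|$. For each $\tau$ we fix a bijection between $\mathcal C$ and the labels of $\tau$.

**Attributes**

Each side of each block has a *tag pair* of length $M$ and a *test pair* of length $J$. Each block also has a *register*, consisting of two attributes with values in $\{0,\ldots,kK\}$. Thus $n=30k$.

Let $p$ be a symbol or the value $\top$ of a pair of length $K$, and let $i\in(k]$. A register *holds $p$ in zone $i$* if its value is $p+(i-1)(K,K)$. Anything held in zone $i+1$ is above everything held in zone $i$.

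The *base vector* $c(\sigma)$ has $\langle s_a\rangle$ in the active tag pair of each block $a$, and is zero elsewhere.

**Nodes**

Let $\tau$ be a state with queue $q'$, let $z\in\mathcal C$, and let $Q\subseteq(k]$ have size $u$. Let $(\sigma,y,j)$ be the label of $\tau$ that corresponds to $z$, where $\tau=\sigma^a$. The *node* $w(\tau,z,Q)\in X$ is defined as follows.

1. In every block, the side active in $\tau$ has the symbol of its $\tau$-tag in the tag pair, and $\top$ in the test pair.
2. In block $a$, the side active in $\sigma$ has the symbol of its $\sigma$-tag in the tag pair, and $\langle j\rangle$ in the test pair.
3. For $i\in(k]$, register $q'_{2i}$ holds in zone $i$ the value $\top$ if $i\in Q$, and $\langle z_i\rangle$ otherwise.
4. For $i\in(k]$, register $q'_{2i-1}$ holds in zone $i$ the value $\top$ if $i\in P(\sigma,a)$, and $\langle y_i\rangle$ otherwise.
5. All other attributes are zero.

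We say that this node *leaves* $\sigma$ and *enters* $\tau$. Since symbols are non-zero and incomparable, we have for every node $w$ and every state $\rho$:

$$w\ge c(\rho)\iff w \text{ leaves or enters } \rho. \tag{4}$$

Finally, we define

$$f(x)=1\iff x \text{ is above some base vector and below no node.} \tag{5}$$

Both conditions are preserved when $x$ increases, so $f$ is positive.

### 3.2 The size of the function

**Lemma 2** *The nodes $w(\tau,z,Q)$ are distinct members of $\max T(f)$, and $|\max T(f)|=O(K^{3u})$.*

**Proof** Suppose $w(\tau,z,Q)\le w(\tau',z',Q')$. By (4) both nodes belong to the same move, so $\tau=\tau'$. Rule 3 gives $Q\subseteq Q'$, hence $Q=Q'$. It also shows that $z$ and $z'$ agree outside $Q$, hence $z=z'$.

Thus the nodes are distinct and pairwise incomparable. By (5) they are exactly those members of $\max T(f)$ that lie above a base vector. There are $O(K^{3u})$ of them.

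Any other member of $\max T(f)$ has the greatest possible value in all test pairs and registers, since base vectors vanish there. So there are $O(1)$ other members. □

The next lemma is the reason for the zones and for the sets $Q$.

**Lemma 3** *Let $w$ and $w'$ be nodes of two different moves $\sigma\to\sigma^a$ and $\sigma\to\sigma^b$. Suppose that $x\le w\wedge w'$ holds outside the test pairs active in $\sigma$. Then $x$ is below a node that enters $\sigma$.*

**Proof** Every side that is inactive in $\sigma$ is zero in $w$ or in $w'$. In the active tag pairs both nodes agree with $c(\sigma)$. By rule 1, every node entering $\sigma$ is therefore at least $x$ on all tag pairs and test pairs.

It remains to consider the registers. Let $q$ be the queue of $\sigma$. By (3), and since $a\ne b$, the vector $x$ is zero on all registers other than $q_2,\ldots,q_{2k}$.

For $1\le i<k$, register $q_{2i+1}$ is in zone $i$ in $w$. It is in zone $i+1$ in every node entering $\sigma$. So these registers impose no condition.

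Register $q_{2i}$ is in zone $i$ in both $w$ and $w'$. Choose a set $Q\supseteq P(\sigma,a)\cap P(\sigma,b)$ of size $u$. For $i\notin Q$, at least one of $w$ and $w'$ holds a symbol $\langle z_i\rangle$ in this register. Extend these $3u$ values to a word $z\in\mathcal C$. Then $x\le w(\sigma,z,Q)$. □

**Lemma 4** $|\min T(f)|=O(K^{7k})$.

**Proof** Let $x\in\min T(f)$, and choose $\sigma$ with $x\ge c(\sigma)$. Call a test pair *heavy* if one of its attributes is at least 2 in $x$. We claim that there are at most two heavy pairs.

Lower such an attribute by one. The resulting vector has value 0 and is still above $c(\sigma)$, so it is below a node $w$. Since $x\not\le w$, the value of $w$ at this attribute is one less than that of $x$, and hence lies between 1 and $J-1$. So the heavy pair is the unique test pair in which $w$ has a symbol. By (4), $w$ enters or leaves $\sigma$.

If $w$ enters $\sigma$, the heavy pair is on the inactive side of the last block in the queue of $\sigma$. This accounts for at most one pair.

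If $w$ belongs to the move $\sigma\to\sigma^a$, the heavy pair is the active test pair of $a$, and $x\le w$ outside this pair. Two heavy pairs of this kind would give $f(x)=0$ by Lemma 3. This proves the claim.

Consequently there are $O(J^4)=O(K^k)$ possibilities for the test pairs of $x$. There are $O(K^{6k})$ possibilities for the registers and $O(1)$ for the tag pairs. □

### 3.3 Every order is bad

**Lemma 5** $\pi(f)\ge(J-1)^k$.

**Proof** Fix an order of $\max T(f)$. A couple $(\sigma,z)$, consisting of a state and a word, is *covered* as soon as some node $w(\sigma,z,Q)$ has been listed. Let $(\sigma,z)$ be the couple that is covered last, and let $S$ be the set of vectors listed just before this happens. Then $S$ covers every couple except $(\sigma,z)$.

Let $q$ be the queue of $\sigma$. Form a vector $x$ from $c(\sigma)$ in two steps:

- For each $i\in(k]$, let register $q_{2i}$ hold $\langle z_i\rangle$ in zone $i$.
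- Put a minimal wide value in the active test pair of each of the $k$ free blocks.

There are $(J-1)^k$ such vectors $x$.

First we show that $h_S(x)=1$. A member of $S$ above $x$ is above $c(\sigma)$, so it is a node that leaves or enters $\sigma$. A node leaving $\sigma$ has a symbol in a test pair where $x$ is wide, so it is not above $x$. A node $w(\sigma,z',Q)$ above $x$ has $z'=z$ outside $Q$. Then $z'=z$, and this node is not in $S$.

Next, let $x'$ be obtained from $x$ by lowering by one either attribute of the active test pair of a free block $a$. This pair now contains a symbol $\langle j\rangle$. Let $y$ be the restriction of $z$ to the complement of $P(\sigma,a)$. Let $z'$ be the word that corresponds to the label $(\sigma,y,j)$ of $\sigma^a$.

Since $\sigma^a\ne\sigma$, the set $S$ contains a node $w(\sigma^a,z',Q)$. By rules 1 and 2 this node is at least $x'$ on the tag pairs and test pairs. By rule 4 it is at least $x'$ on the registers, because $q_{2i}$ has position $2i-1$ in the queue of $\sigma^a$. Hence $h_S(x')=0$.

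By (1), a minimal vector of $h_S$ below $x$ agrees with $x$ on all $k$ wide values. Different choices of $x$ therefore give different minimal vectors. □

**Theorem 2** *For every $n\ge122$ there are self dual positive binary functions $F$ on products of $n$ finite chains, with $N(F)$ arbitrarily large, such that*

$$\pi(F)\ge N(F)^{n/2000}.$$

**Proof** Let $k$ be the largest power of two with $30k+2\le n$. Then $k\ge4$ and $k>(n-2)/60$. For the function $f$ in (5), Lemmas 2, 4 and 5 give

$$K^{3u}\le N(f)=O(K^{7k}),\qquad \pi(f)=\Omega(K^{k^2/4})=\Omega(N(f)^{k/28}).$$

Add two Boolean attributes $s$ and $t$, and take the usual self dual extension

$$F=st\vee sf\vee tf^d.$$

Its maximal vectors are the vectors $(w,1,0)$ with $w\in\max T(f)$, the vectors $(w,0,1)$ with $w\in\max T(f^d)$, and one vector with $s=t=0$. So $N(F)=2N(f)+2$.

An order of $\max T(F)$ induces an order of $\max T(f)$. If $S'$ and $S$ are corresponding initial segments, then $h_{S'}(x,1,0)=h_S(x)$. Fixing attributes does not increase the number of minimal vectors, so $\pi(F)\ge\pi(f)$.

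Adding dummy attributes to reach $n$ changes none of these numbers and preserves self duality. Since $k/28>(n-2)/1680>n/2000$, the theorem follows by taking $K$ large. □

### 3.4 Identification

The algorithms IdMIN, IdMAX and IDENTIFY of [3] collect minimal or maximal vectors of the unknown function and maintain the duals of these partial lists. They halt only after one of the lists is complete and has been dualised.

**Corollary 2** *Suppose that the duals are stored explicitly and updated one vector at a time. On the functions $F$ of Theorem 2, each of these three algorithms at some moment holds at least $N(F)^{n/2000}$ vectors, regardless of how its queries are chosen.*

**Proof** The list that is completed has been processed in some order. Theorem 2 applies to $\max T(F)$, and by self duality also to $\min T(F)$. □

## 4 Deleting a single vector

In Lemma 5 all the nodes $w(\sigma,z,Q)$ of one couple are missing at the same time. We now show that a linear exponent cannot be forced by a single missing vector. In fact Example 1 is almost extremal.

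We write $H$ for entropy in bits, and $\eta(A)=\sum_{a\in A}\eta_a$. We use the following theorem of Fujishige [8]. If $\rho$ is a non-decreasing submodular function on the subsets of a finite set $I$, with $\rho(\emptyset)=0$, then there is a vector $\eta\ge0$ such that

$$\eta(A)\le\rho(A)\text{ for all }A\subseteq I,\quad\text{with equality for all sets }A=\{a\mid\eta_a\le\theta\}. \tag{6}$$

**Theorem 3** *Every non-constant positive binary function $f$ on a product of $n$ finite chains satisfies*

$$\delta(f)\le N+N^{\sqrt{n/2}}\,(2\log N)^{O(n^2)},$$

*where the implied constant is absolute. For every fixed $n\ge2$ there are such functions, with $N$ arbitrarily large, for which $\delta(f)=\Omega(N^{\lfloor\sqrt{n/2}\rfloor-1})$.*

**Proof** The second statement is Example 1 with dummy attributes added. We prove the first.

Let $V=\max T(f)$ and $\ell=\lfloor\log N\rfloor+1$. For $v\in V$, let $R(v)$ be the set of minimal vectors of $h_{V\setminus\{v\}}$ that lie below $v$. This set is non-empty. All other minimal vectors of $h_{V\setminus\{v\}}$ belong to $\min T(f)$. So it suffices to find one $v$ for which $R(v)$ is small.

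*Step 1: witnesses and rounding.* Let $x\in R(v)$. For each $a$ with $x_a>0$, choose a *witness* $w(x,a)\in V\setminus\{v\}$ above $x-e_a$. Its value at $a$ is $x_a-1$. Its *gain set* is $\{y\mid w(x,a)_y>v_y\}$, which does not contain $a$.

For each attribute $y$, arrange the set $V_y=\{w_y\mid w\in V\}$ in a binary search tree with at most $\ell$ levels. Let $z_y$ be the element of $V_y\cap[x_y,v_y]$ nearest to the root. It is an ancestor of every element of this set, where an element counts as its own ancestor. In particular, given $v$, there are at most $\ell^n$ possibilities for the vector $z$.

Hence there is a subset $R'(v)\subseteq R(v)$ with

$$|R(v)|\le2^{n+n^2}\ell^n\,|R'(v)| \tag{7}$$

whose members all have the same support $I(v)$, the same gain sets $G_a(v)$ for $a\in I(v)$, and the same vector $z(v)$. Put

$$W_a(v)=\{w(x,a)\mid x\in R'(v)\}.$$

The vectors $z(v)$ are distinct, because $x\le z(v)\le v$ and $x$ is below no other member of $V$.

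A witness $w\in W_a(v)$ leaves at most $\ell$ possibilities for each $z(v)_y$ with $y\notin G_a(v)$. If $y\ne a$, then $x_y\le w_y\le v_y$, so $z(v)_y$ is an ancestor of $w_y$. If $y=a$, then $z(v)_a$ is an ancestor of the least element of $V_a$ greater than $w_a$.

*Step 2: the choice of $v$.* Let $Z$ be uniformly distributed on $\{z(v)\mid v\in V\}$. For $v\in V$ define $\omega^v\in\mathbb R^n$ by

$$\omega^v_y=-\log\Pr\big[Z_y=z(v)_y\ \big|\ Z_i=z(v)_i\text{ for all }i<y\big].$$

These numbers are non-negative and sum to $\log|V|\le\log N$.

Fix $G\subseteq(n]$, and prescribe the coordinates outside $G$. Generate the coordinates in increasing order, drawing those in $G$ from the conditional distribution of $Z$ and stopping if the prefix becomes impossible. Each $z(v)$ with the prescribed coordinates is produced with probability $2^{-\omega^v(G)}$. So these probabilities sum to at most 1.

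Together with the last observation of step 1, this shows that for each $w\in V$,

$$\sum_{(v,a):\ w\in W_a(v)}2^{-\omega^v(G_a(v))}\le n2^n\ell^n=:2^\Delta.$$

Here the three factors count the choices of $a$, of $G_a(v)$, and of $z(v)$ outside $G_a(v)$. Summing over $w$ and averaging over $v$, we find a $v\in V$ with

$$\sum_{a\in I(v)}|W_a(v)|\,2^{-\omega^v(G_a(v))}\le2^\Delta.$$

We fix this $v$ and omit it from the notation. Then

$$\log|W_a|\le\omega(G_a)+\Delta\quad\text{for all }a\in I. \tag{8}$$

*Step 3: two entropy bounds.* Let $x$ be uniformly distributed on $R'$, and write $x_A$ for its restriction to $A$. For $y\in(n]$ let $D_y=\{a\in I\mid y\in G_a\}$. We claim that

$$H(x_{D_y})\le\log N. \tag{9}$$

We may assume that $D_y\ne\emptyset$, so $v_y<n_y$. Let $x'$ be obtained from $x$ by raising attribute $y$ to $v_y+1$. No member of $V$ is above $x'$, so $f(x')=1$. For $a\in D_y$ we have $x'-e_a\le w(x,a)$, so $f(x'-e_a)=0$. By (1), $x$ agrees on $D_y$ with a member of $\min T(f)$. This proves (9).

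Next let $A\subseteq I$, and fix the values of $x$ outside $A$. For $a\in A$, keep only those members of $W_a$ that are at least $x$ outside $A$, and project them on $A$. Every possible $x_A$ is a corner for the resulting sets. Lemma 1 gives

$$H(x_A\mid x_{I\setminus A})\le\sum_{a\in A}\big(\tfrac12\log|W_a|+1\big). \tag{10}$$

*Step 4: conclusion.* Apply (6) to $\rho(A)=H(x_A)$, and put $L=\log|R'|=\eta(I)$. For $A=\{a\mid\eta_a>\theta\}$ we have

$$\eta(A)=L-H(x_{I\setminus A})=H(x_A\mid x_{I\setminus A}).$$

Substitute this in (10) and integrate over $\theta\ge0$. Using (8), and then (6) and (9), we obtain

$$\begin{aligned}
\sum_a\eta_a^2&\le\sum_a\eta_a\big(\tfrac12\log|W_a|+1\big)\\
&\le\tfrac12\sum_y\omega_y\,\eta(D_y)+\big(\tfrac12\Delta+1\big)L\\
&\le\tfrac12(\log N)^2+\big(\tfrac12\Delta+1\big)L.
\end{aligned}$$

Since $L^2\le n\sum_a\eta_a^2$, it follows that

$$L\le\sqrt{n/2}\,\log N+n\big(\tfrac12\Delta+1\big).$$

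Now $\Delta=\log(n2^n\ell^n)$ and $2\le\ell\le2\log N$, so (7) gives the required bound on $|R(v)|$. □

## 5 Conclusions

Incremental dualisation distinguishes Boolean from discrete functions. A Boolean function of $n$ variables always has an order with exponent $O(\sqrt n)$. For binary functions on $n$ chains of unrestricted length, the worst-case exponent of the best order is $\Theta(n)$, the same order of magnitude as that of the worst order. For fixed $n$ and large $N$, the exponent of the best last step is only $\sqrt{n/2}+O(1)$. The lower bounds concern the incremental method, and not the complexity of dualisation itself.

We have not tried to optimise the constant $1/2000$, and by Corollary 1 it cannot exceed $1/2$. The chains in our construction are at least exponentially long in $n$, and we do not know whether polynomial lengths suffice. It would also be interesting to know whether the construction has an analogue for convex polytopes, which would raise the exponent in [6] from order $\sqrt n$ to order $n$.

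## References

[1] Bayer, D., I. Peeva and B. Sturmfels (1998). Monomial resolutions. *Mathematical Research Letters*, vol. 5, 31-46.

[2] Ben-Sasson, E. and A. Wigderson (2001). Short proofs are narrow - resolution made simple. *Journal of the ACM*, vol. 48, 149-169.

[3] Bioch, J.C. (1998). Dualisation, decision lists and identification of monotone discrete functions. Dept. of Computer Science, Erasmus University Rotterdam.

[4] Boros, E., K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino (2002). Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities. *SIAM Journal on Computing*, vol. 31, 1624-1643.

[5] Boros, E., K. Elbassioni and K. Makino (2010). Left-to-right multiplication for monotone Boolean dualization. *SIAM Journal on Computing*, vol. 39, 3424-3439.

[6] Bremner, D. (1999). Incremental convex hull algorithms are not output sensitive. *Discrete and Computational Geometry*, vol. 21, 57-68.

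[7] Elbassioni, K. (2026). Unconditional lower bounds for the Fredman-Khachiyan (and other) algorithms for monotone Boolean duality testing. arXiv:2610.34474.

[8] Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, vol. 5, 186-196.

[9] Gao, S. and M. Zhu (2008). Computing irreducible decomposition of monomial ideals. arXiv:0811.3425.

[10] Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, vol. 5, 115-116.

[11] Takata, K. (2007). A worst-case analysis of the sequential method to list the minimal hitting sets of a hypergraph. *SIAM Journal on Discrete Mathematics*, vol. 21, 936-946.
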